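# On the Price of Not Knowing the Scaling of the Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a weighted average preference model, the alternative that minimises max regret depends on the units of the objectives. Given a range of reasonable scalings, we ask how close a single recommendation can come to minimax regret under all of them at once. Suppose that there are $p$ objectives, and that any two scalings in the range disagree about ratios of max regrets by a factor of at most $k$. We show that there is a compromise scaling, independent of the alternatives, whose minimax alternative is within a factor $k^{1-1/p}$ of minimax regret throughout the range. A lottery reduces the factor to $\frac{k-1}{p(k^{1/p}-1)}$, which is less than $\frac{k-1}{\ln k}$. Both factors are optimal for every $p$ and $k$, and we characterise the ranges that attain them. The proofs are based on a sharp inequality for positive matrices, which also yields Jung's theorem, with the optimal constant $\frac{d}{d+1}$, for all $d$-dimensional Hilbert geometries.

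## 1 Introduction

When a user's weights on a set of objectives are only partly known, a standard policy is to recommend an alternative with smallest max regret. Wilson [19] showed that this recommendation depends on how the objectives are scaled, and argued that an analyst should therefore work with a range of scalings. He defined the *relative max regret* of an alternative, its max regret divided by the minimax regret, and characterised when rescaling can make it unbounded.

That analysis evaluates a given alternative. It does not tell us whether a good one exists. If several analysts use different scalings, each has a minimax alternative, and each may dislike the others' choices. How large a relative max regret might they have to accept in order to agree?

Let $k$ be the largest factor by which two scalings in the range can disagree about a ratio of max regrets. Adopting any one scaling in the range guarantees relative max regret at most $k$ under the others, and no rule can guarantee less than $\sqrt{k}$. In this paper we determine the exact answer.

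**Contributions:** For $k>1$ let
$$L_n(k)=\frac1n\sum_{j=0}^{n-1}k^{j/n}=\frac{k-1}{n(k^{1/n}-1)}.$$
This is a lower Riemann sum for $\int_0^1k^s\,ds=\frac{k-1}{\ln k}$, to which it converges. We establish the following worst-case values of the relative max regret over the range.

| Recommendation | Optimal guarantee |
|---|---|
| minimax for a scaling chosen before the alternatives are seen | $k^{1-1/p}$ |
| any single alternative | $k^{1-1/p}$ |
| any lottery over the alternatives | $L_p(k)$ |

All three worst cases occur for exactly the same ranges. When the range consists of all scalings, the compromise is the Perron vector of the matrix of largest trade-off rates, which gives an efficiently computable rule that is independent of units. We also find the best deterministic guarantee for each individual range, and show that the bound $\frac{k-1}{\ln k}$ for lotteries holds for arbitrary preference models.

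**Related work:** Minimax regret [18] is widely used in preference elicitation, e.g., [3]. The closest results to ours are Proposition 5 and Corollary 1 of [19], which bound the effect of moving away from the initial units; depending on those units, the resulting guarantee can be arbitrarily close to $k$. Scale-invariant preference learning is studied in [14], compromises between uncertainty sets of different sizes in [5], and randomised minimax regret, for a fixed regret function, in [13].

The logarithm of our disagreement measure is a Hilbert projective distance [12], so finding a compromise amounts to bounding the radius of a set by its diameter. For $d$-dimensional normed spaces, Bohnenblust [2] proved the bound $\frac{d}{d+1}$, and Leichtweiss [11] analysed equality. This covers the Hilbert geometry of a simplex, which is the only normed one [10]. Ellipsoids give hyperbolic space, treated by Dekster [7]. Algorithms for smallest Hilbert balls are given in [1], but we know of no earlier Jung inequality for general Hilbert geometries. The usual proof for norms relies on convexity of the distance, whereas the corresponding general inequality for Hilbert geometries deteriorates as the diameter grows [16]. We use instead a race between exponential random variables, a device familiar from correlated sampling, e.g., [15].

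**Structure of the paper:** Section 2 presents an example, and Section 3 defines the quantities to be bounded. Section 4 proves the matrix inequality. Sections 5 and 6 apply it to compromise scalings and to lotteries. Section 7 gives exact values and the extreme cases, and Section 8 discusses the results.

## 2 Motivating Example

Suppose that there are three objectives and that nothing is known about the weights. The alternatives are $\alpha_1=(6,3,5)$, $\alpha_2=(5,6,3)$ and $\alpha_3=(3,5,6)$, together with $(7,0,0)$, $(0,7,0)$ and $(0,0,7)$. An analyst who measures objective $i$ in units of size $\sigma(i)$ assigns to $\alpha$ the max regret $\max_i\frac{7-\alpha(i)}{\sigma(i)}$. Three analysts obtain the following values.

| Scaling | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ |
|---|---|---|---|
| $\sigma_1=(1,4,2)$ | 1 | 2 | 4 |
| $\sigma_2=(2,1,4)$ | 4 | 1 | 2 |
| $\sigma_3=(4,2,1)$ | 2 | 4 | 1 |

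Each remaining alternative has max regret $3.5$ for one analyst and $7$ for the other two.

The first analyst considers $\alpha_2$ twice as bad as $\alpha_1$, and the second considers it a quarter as bad, so they disagree by a factor of $8$. Every analyst has minimax regret $1$, yet every alternative has max regret at least $4=8^{2/3}$ for one of them. Randomising helps: the uniform lottery over $\alpha_1,\alpha_2,\alpha_3$ has expected value $\frac{14}{3}$ on each objective, and hence max regret $\frac73=L_3(8)$ for all three analysts.

We will see that, with three objectives and disagreement $8$, this example is the worst possible in both respects, however many analysts, alternatives and elicited preferences there are.

## 3 Regret and Ranges of Scalings

We follow the notation of [19], writing $[n]=\{1,\ldots,n\}$ and $CH$ for convex hull. Fix $p\ge2$ and a finite set $\Lambda\subseteq\mathbb{R}^p$ of input preferences. Let $\mathcal W_\Lambda$ be the cone of non-negative $w\in\mathbb R^p$ with $w\cdot\lambda\ge0$ for all $\lambda\in\Lambda$. Let $E$ be the set of extreme points of the polytope $\{w\in\mathcal W_\Lambda:w\cdot\mathbf 1=1\}$. We assume $|E|\ge2$, so that there is some uncertainty about the weights.

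**Regret:** For a finite non-empty $A\subseteq\mathbb R^p$, the regret of $x\in\mathbb R^p$ in scenario $w$ is $D_w(x)=\max_{\beta\in A}w\cdot\beta-w\cdot x$. We call $A$ a *problem* if no alternative in it has zero regret for all $w\in E$. (Such an alternative would be minimax under every scaling.) A lottery over $A$ is represented by its expected vector $x\in CH(A)$.

**Scalings:** A *scaling* is a non-negative vector $\sigma$ with $w\cdot\sigma>0$ for all $w\in E$. We define
$$MR_\sigma(x)=\max_{w\in E}\frac{D_w(x)}{w\cdot\sigma},\qquad MMR_\sigma=\min_{\alpha\in A}MR_\sigma(\alpha),\qquad RMR_\sigma(x)=\frac{MR_\sigma(x)}{MMR_\sigma}.$$
For strictly positive $\sigma$, Theorem 1 of [19] states that $MR_\sigma$ is the max regret obtained after each objective $i$ has been divided by $\sigma(i)$. Scalings with zero components are included as convenient limiting cases. An alternative is *$\sigma$-minimax* if it attains $MMR_\sigma$. Multiplying $\sigma$ by a positive scalar leaves $RMR_\sigma$ unchanged. A *range* is a non-empty compact set $\mathrm R$ of scalings.

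### 3.1 Disagreement between scalings

For scalings $\sigma,\tau$ and a range $\mathrm R$, let
$$F(\sigma,\tau)=\max_{w\in E}\frac{w\cdot\tau}{w\cdot\sigma},\qquad\kappa(\sigma,\tau)=F(\sigma,\tau)F(\tau,\sigma),\qquad\kappa(\mathrm R)=\max_{\sigma,\tau\in\mathrm R}\kappa(\sigma,\tau).$$
We call $\kappa$ the *disagreement*. It is unaffected by positive scalar multiples. Directly from the definitions,
$$MR_\sigma(x)\le F(\sigma,\tau)\,MR_\tau(x)\quad\text{for all }x\in CH(A).\tag{1}$$
So passing from $\tau$ to $\sigma$ changes a ratio of max regrets by a factor of at most $\kappa(\sigma,\tau)$. Also, $\kappa(\sigma,\tau)\le\rho$ holds if and only if
$$(w\cdot\tau)(v\cdot\sigma)\le\rho\,(v\cdot\tau)(w\cdot\sigma)\quad\text{for all }v,w\in E,\tag{2}$$
which is a system of linear inequalities in each of $\sigma$ and $\tau$ separately.

Our lower bounds use the following construction.

**Lemma 1** *Given scalings $\sigma_1,\ldots,\sigma_n$ and $B>0$, there is a problem $A=\{-\sigma_1,\ldots,-\sigma_n\}\cup\{\beta_v:v\in E\}$ in which $D_w(-\sigma_j)=w\cdot\sigma_j$ for all $w\in E$, and $D_w(\beta_v)\ge B$ for all $w\in E\setminus\{v\}$. Hence $MR_{\sigma_i}(-\sigma_j)=F(\sigma_i,\sigma_j)$ and $MMR_{\sigma_i}\le1$, while $MR_{\sigma_i}(\beta_v)\to\infty$ as $B\to\infty$.*

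**Proof:** Since $v$ is a vertex of a polytope, some affine function vanishes at $v$ and is at most $-B$ on $E\setminus\{v\}$. On the hyperplane $w\cdot\mathbf 1=1$ it can be written as $w\mapsto w\cdot\beta_v$. With these choices, $\max_{\beta\in A}w\cdot\beta=0$ for each $w\in E$. The claims follow, using $|E|\ge2$. □

**Proposition 1** *The largest value of $RMR_\sigma(\alpha)$, over all problems and all their $\tau$-minimax alternatives $\alpha$, is $\kappa(\sigma,\tau)$.*

**Proof:** If $\gamma$ is $\sigma$-minimax then, by (1),
$$MR_\sigma(\alpha)\le F(\sigma,\tau)MR_\tau(\alpha)\le F(\sigma,\tau)MR_\tau(\gamma)\le\kappa(\sigma,\tau)MR_\sigma(\gamma).$$
Conversely, multiply $\sigma$ by a scalar so that $F(\tau,\sigma)=1$, and apply Lemma 1 to $\sigma,\tau$ with large $B$. Then $-\tau$ is $\tau$-minimax, and $RMR_\sigma(-\tau)\ge F(\sigma,\tau)=\kappa(\sigma,\tau)$. □

### 3.2 Three prices

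**Definition 1** *For a range $\mathrm R$, with $\tau$ varying over all scalings and $A$ over all problems, let*
$$\rho_{\rm fix}(\mathrm R)=\inf_\tau\max_{\sigma\in\mathrm R}\kappa(\sigma,\tau),$$
$$\rho_{\rm det}(\mathrm R)=\sup_A\min_{\alpha\in A}\max_{\sigma\in\mathrm R}RMR_\sigma(\alpha),\qquad\rho_{\rm lot}(\mathrm R)=\sup_A\min_{x\in CH(A)}\max_{\sigma\in\mathrm R}RMR_\sigma(x).$$

By Proposition 1, $\rho_{\rm fix}$ is the best guarantee available from minimax regret with a fixed scaling. The other two are the best guarantees available from any deterministic rule and from any randomised rule. Thus $\rho_{\rm lot}\le\rho_{\rm det}\le\rho_{\rm fix}\le\kappa(\mathrm R)$.

## 4 An Inequality for Positive Matrices

From now on $k>1$. The *matrix of* scalings $\sigma_1,\ldots,\sigma_n$ has entries $P_{ij}=F(\sigma_i,\sigma_j)$. If their disagreements are at most $k$, then it has the following properties.

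**Definition 2** *A positive $n\times n$ matrix $P$ is a $k$-matrix if, for all $i,j,l\in[n]$,*
$$P_{ii}=1,\qquad P_{il}\le P_{ij}P_{jl},\qquad P_{ij}P_{ji}\le k.$$

These properties are preserved by transposition. They are also preserved by *diagonal similarity*, $P_{ij}\mapsto P_{ij}c_j/c_i$ with $c$ strictly positive, which corresponds to replacing each $\sigma_j$ by $c_j\sigma_j$. One example of a $k$-matrix is
$$C_{ij}=k^{((j-i)\bmod n)/n}.$$
We call $P$ *cyclic* if, after reordering its indices, it is diagonally similar to $C$.

We write $r(P)$ for the Perron root of $P$. It depends continuously on $P$, is at least the smallest row sum, and has a strictly positive eigenvector $c$, the Perron vector, which is unique up to a scalar. Diagonal similarity by $c$ makes every row sum equal to $r(P)$.

**Theorem 1** *Let $P$ be an $n\times n$ $k$-matrix with row sums $T_1,\ldots,T_n$. Then*
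$$\prod_{i=1}^n\Bigl(1+\frac{k-1}{T_i}\Bigr)\ge k.\tag{3}$$
*Furthermore, $r(P)\le nL_n(k)$, with equality if and only if $P$ is cyclic.*

**Proof:** The case $n=1$ is trivial, so let $n\ge2$.

*Cycles.* For a cycle $i_1,\ldots,i_\ell$ with $\ell\ge2$, we have $P_{i_\ell i_1}\le\prod_{s<\ell}P_{i_{s+1}i_s}$. Hence
$$P_{i_1i_2}\cdots P_{i_{\ell-1}i_\ell}P_{i_\ell i_1}\le\prod_{s<\ell}P_{i_si_{s+1}}P_{i_{s+1}i_s}\le k^{\ell-1}.\tag{4}$$

*A pointwise inequality.* For strictly positive $x\in\mathbb R^n$, define
$$Z_i(x)=\max_{j\ne i}P_{ij}\frac{x_i}{x_j},\qquad Y_i(x)=\int_1^k\mathbb I[Z_i(x)\le u]\,\frac{du}{u},$$
where $\mathbb I$ is the indicator function. So $Y_i$ is $\ln(k/Z_i)$ truncated to the interval $[0,\ln k]$. We claim that
$$\sum_{i=1}^nY_i(x)\ge\ln k.\tag{5}$$
This is clear if some $Z_i\le1$. Otherwise $Y_i\ge\ln(k/Z_i)$ for every $i$. Map each $i$ to an index $j\ne i$ attaining $Z_i$. This map has a cycle, of some length $\ell\ge2$. The factors $x_i/x_j$ cancel around the cycle, so by (4) the product of its values $Z_i$ is at most $k^{\ell-1}$. The terms $Y_i$ on the cycle thus sum to at least $\ln k$. The other terms are non-negative, which proves (5).

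*Averaging.* Let $X_1,\ldots,X_n$ be independent exponential random variables with mean $1$. The event $Z_i(X)\le u$ says that $X_j\ge P_{ij}X_i/u$ for all $j\ne i$. Conditioning on $X_i$ gives
$$\Pr[Z_i(X)\le u]=\int_0^\infty e^{-s}e^{-s(T_i-1)/u}\,ds=\frac{u}{u+T_i-1}.$$
Therefore
$$\mathbb E\,Y_i(X)=\int_1^k\frac{du}{u+T_i-1}=\ln\Bigl(1+\frac{k-1}{T_i}\Bigr),$$
and taking expectations in (5) proves (3).

Applying (3) to the diagonally similar matrix whose row sums all equal $r(P)$ gives $1+\frac{k-1}{r(P)}\ge k^{1/n}$, i.e., $r(P)\le nL_n(k)$.

*Equality.* Every row of $C$ sums to $nL_n(k)$, so cyclic matrices give equality. Conversely, suppose that $r(P)=nL_n(k)$, and make the row sums equal. Then (3) is an equality, so (5) is an equality for almost all $x$, and by continuity for all $x$.

This last property passes to the principal submatrix on any $I\subseteq[n]$ with $|I|\ge2$. Indeed, fix the $x_i$ with $i\in I$, and make all other components sufficiently large. Then $Y_l=0$ for $l\notin I$, and for $i\in I$ the maximum $Z_i$ is attained within $I$.

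For $I=\{i,j\}$, choose $x$ with $Z_i=Z_j=\sqrt{P_{ij}P_{ji}}$, which lies in $[1,\sqrt k]$. Equality in (5) gives $P_{ij}P_{ji}=k$.

For $|I|=3$, the products around the two directed triangles therefore multiply to $k^3$. Write the larger as $a^3$, so that $k^{1/2}\le a\le k^{2/3}$ by (4). Choose $x$ so that $P_{ij}x_i/x_j=a$ on each arc of that triangle. The reverse arcs then have value $k/a\le a$, so all three $Z_i$ equal $a$. Equality in (5) gives $a^3=k^2$. Thus every directed triangle has product $k$ or $k^2$.

Now use diagonal similarity to make $P_{1j}=1$ for all $j$, so that $P_{j1}=k$ for $j\ne1$. The triangles through index $1$ show that every entry is $1$ or $k$. For $i\ne j$, exactly one of $P_{ij}$ and $P_{ji}$ equals $1$. The relation $P_{ij}=1$ is transitive, since $P_{il}\le P_{ij}P_{jl}$. After reordering, we thus have $P_{ij}=1$ for $i\le j$ and $P_{ij}=k$ for $i>j$. Diagonal similarity by $c_j=k^{j/n}$ turns this matrix into $C$. □

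For lotteries we need the value of $P$ as a zero-sum game, $\mathrm{val}(P)=\min_y\max_i(Py)_i$, where $y$ varies over probability vectors.

**Proposition 2** *Every $n\times n$ $k$-matrix satisfies $\mathrm{val}(P)\le L_n(k)$. If $r^*<nL_n(k)$, then the supremum of $\mathrm{val}(P)$ over those with $r(P)\le r^*$ is strictly less than $L_n(k)$.*

**Proof:** For a probability vector $z$, let $V(z)=\min_j\sum_iz_iP_{ij}$. If $z$ is strictly positive, the matrix with $(j,i)$ entry $P_{ij}z_i/z_j$ is a $k$-matrix. It has Perron root $r(P)$, and its $j$th row sum is at least $V(z)/z_j$. Hence
$$\prod_j\Bigl(1+\frac{(k-1)z_j}{V(z)}\Bigr)\ge k\qquad\text{and}\qquad V(z)\le r(P)\max_jz_j.\tag{6}$$
By continuity, (6) holds for every probability vector $z$. By the minimax theorem we can choose $z$ with $V(z)=\mathrm{val}(P)$. The AM–GM inequality then gives $1+\frac{k-1}{n\,\mathrm{val}(P)}\ge k^{1/n}$, which is the first claim.

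If the second claim failed, there would be matrices with $r(P)\le r^*$ whose values tend to $L_n(k)$, and whose optimal vectors $z$ converge. In the limit, the first inequality in (6) forces equality in AM–GM, so the limiting vector is uniform. The second inequality then gives $L_n(k)\le r^*/n$, a contradiction. □

## 5 Compromise Scalings

We first find a compromise between finitely many scalings.

**Proposition 3** *Let $\sigma_1,\ldots,\sigma_n$ have pairwise disagreements at most $k$. Let their matrix have Perron root $r$ and Perron vector $c$, and put $\tau=\sum_jc_j\sigma_j$. Then, for all $i\in[n]$,*
$$\kappa(\sigma_i,\tau)\le\frac{kr}{r+k-1}\le k^{1-1/n}.$$
*The second inequality is strict if $r<nL_n(k)$.*

**Proof:** Replace each $\sigma_j$ by $c_j\sigma_j$, so that $\tau=\sum_j\sigma_j$ and each row of the matrix $P$ sums to $r$. For $j\ne i$ and $w\in E$,
$$\frac{P_{ij}}{k}\le\frac1{P_{ji}}\le\frac{w\cdot\sigma_j}{w\cdot\sigma_i}\le P_{ij}.$$
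Summing over $j\neq i$ and adding $1$ gives
$$1+\frac{r-1}{k}\le\frac{w\cdot\tau}{w\cdot\sigma_i}\le r.$$
Hence $\kappa(\sigma_i,\tau)\le\frac{kr}{r+k-1}$. This expression is strictly increasing in $r$, and equals $k^{1-1/n}$ at $r=nL_n(k)$. Theorem 1 completes the proof. □

### 5.1 An arbitrary range

As in the classical proofs of Jung's theorem, we pass to general sets using Helly's theorem [6]: finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do. The same holds for infinite families of closed convex sets, provided that one of them is compact.

Let $r(\mathrm R)$ be the largest Perron root of the matrix of $p$ scalings from $\mathrm R$, with repetitions allowed. The maximum is attained, by compactness.

**Theorem 2** *If $\kappa(\mathrm R)\le k$, then there exists $\tau\in CH(\mathrm R)$ such that, for all $\sigma\in\mathrm R$,*
$$\kappa(\sigma,\tau)\le\frac{k\,r(\mathrm R)}{r(\mathrm R)+k-1}\le k^{1-1/p}.$$
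*In every problem, each $\tau$-minimax alternative $\alpha$ therefore has $RMR_\sigma(\alpha)\le k^{1-1/p}$ for all $\sigma\in\mathrm R$.*

**Proof:** Let $\rho$ be the middle expression, which is at most $k^{1-1/p}$ by Proposition 3. Fix $w_0\in E$, and let $H$ be the convex hull of $\{\sigma/(w_0\cdot\sigma):\sigma\in\mathrm R\}$. This is a compact subset of an affine space of dimension $p-1$. By (2), each set $K_\sigma=\{\tau\in H:\kappa(\sigma,\tau)\le\rho\}$, for $\sigma\in\mathrm R$, is compact and convex. Any $p$ of these sets contain a common point, namely a positive multiple of the vector given by Proposition 3. By Helly's theorem they all contain a common point, and a positive multiple of that point lies in $CH(\mathrm R)$. The last statement follows from Proposition 1. □

**Example 1** *In Section 2, $E$ consists of the unit vectors, and the matrix of $\sigma_1,\sigma_2,\sigma_3$ is the displayed table, which is $C$ for $k=8$. Its Perron vector is $\mathbf 1$, so $\tau=(7,7,7)$. This scaling has disagreement $4$ with each analyst.*

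The argument is not restricted to polytopes.

**Corollary 1 (Jung's theorem for Hilbert geometries)** *Let $\Omega\subseteq\mathbb R^d$ be a bounded open convex set, with its Hilbert metric. Every non-empty compact $S\subseteq\Omega$ lies in a closed ball of radius $\frac{d}{d+1}\,\mathrm{diam}(S)$ whose centre is in $CH(S)$.*

**Proof:** The bound on $\kappa$ in Theorem 2 uses only that $E$ and $\mathrm R$ are non-empty compact subsets of $\mathbb R^p$ with $w\cdot\sigma>0$ for all $w\in E$ and $\sigma\in\mathrm R$. Take $p=d+1$ and $\mathrm R=S\times\{1\}$. Let $E$ consist of the vectors $w$ of Euclidean norm $1$ such that $w\cdot(x,1)\ge0$ for all $x\in\Omega$. These inequalities are in fact strict, since $\Omega$ is open. By Birkhoff's form of the Hilbert metric [12], the distance between $x$ and $y$ is $\frac12\ln\kappa((x,1),(y,1))$. Unless $S$ is a single point, apply Theorem 2 with $k=\kappa(\mathrm R)$ and take logarithms. □

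### 5.2 All scalings at once

Suppose that every $w\in E$ is strictly positive, so that the elicited preferences bound all the trade-off rates $w(j)/w(i)$. Then the simplex $\Delta=CH(\{e_1,\ldots,e_p\})$ spanned by the unit vectors is a range, and it contains a multiple of every scaling. The matrix of $e_1,\ldots,e_p$ is
$$P^\Lambda_{ij}=\max\{w(j):w\in\mathcal W_\Lambda,\ w(i)=1\}.$$
It can be computed with $p(p-1)$ linear programs, without enumerating $E$. Let $k_\Lambda=\max_{i,j}P^\Lambda_{ij}P^\Lambda_{ji}$, which is the largest ratio between the upper and lower bound on a trade-off rate. Applying the linearity of (2) in each argument shows that $\kappa(\Delta)=k_\Lambda$.

**Corollary 2** *Let $c$ be the Perron vector of $P^\Lambda$. In every problem, each $c$-minimax alternative $\alpha$ has $RMR_\sigma(\alpha)\le k_\Lambda^{1-1/p}$ for every scaling $\sigma$. The set of $c$-minimax alternatives does not depend on the units in which the problem is expressed.*

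**Proof:** Proposition 3 gives $\kappa(e_i,c)\le k_\Lambda^{1-1/p}$ for each $i$. By (2) the same bound holds for $\kappa(\sigma,c)$, and Proposition 1 applies.

If each objective $i$ is divided by $s_i>0$, the cone $\mathcal W_\Lambda$ is transformed by $w(i)\mapsto s_iw(i)$. So $P^\Lambda_{ij}$ is multiplied by $s_j/s_i$, and $c_i$ is divided by $s_i$. Thus every ratio $D_w(\alpha)/(w\cdot c)$ is unchanged. □

The rule resembles Saaty's eigenvector method [17], although here the eigenvector supplies units rather than weights.

## 6 Lotteries

The next result bounds the price for randomised recommendations. It holds even when the benchmark for each scaling is the best lottery for that scaling.

**Theorem 3** *Let $\kappa(\mathrm R)\le k$. Every problem $A$ has a lottery $x\in CH(A)$ such that*
$$MR_\sigma(x)\le L_p(k)\min_{x'\in CH(A)}MR_\sigma(x')\quad\text{for all }\sigma\in\mathrm R.$$
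*In particular, $\rho_{\rm lot}(\mathrm R)\le L_p(k)$. This last inequality is strict if $r(\mathrm R)<pL_p(k)$.*

**Proof:** Let $V$ be the supremum of $\mathrm{val}(P)$ over the matrices of $p$-tuples of positive multiples of elements of $\mathrm R$. These are $k$-matrices with Perron root at most $r(\mathrm R)$. By Proposition 2, $V\le L_p(k)$, strictly so if $r(\mathrm R)<pL_p(k)$. Since $V$ does not depend on $A$, it suffices to prove the displayed bound with $V$ in place of $L_p(k)$.

Let $m_\sigma=\min_{x'\in CH(A)}MR_\sigma(x')$. This is positive, since every alternative in the support of a lottery with zero max regret would itself have zero max regret. Define the closed convex sets
$$K_\sigma=\{x\in\mathbb R^p:D_w(x)\le Vm_\sigma\,(w\cdot\sigma)\text{ for all }w\in E\}.$$
We apply Helly's theorem in $\mathbb R^p$ to these sets, for $\sigma\in\mathrm R$, together with the compact set $CH(A)$. Any $p+1$ of the sets $K_\sigma$ contain $s\mathbf 1$ for large $s$. It remains to show that any $K_{\sigma_1},\ldots,K_{\sigma_p}$ have a common point in $CH(A)$.

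Multiplying $\sigma_j$ by a positive scalar does not change $K_{\sigma_j}$, so we can assume that $m_{\sigma_j}=1$, attained by $x_j\in CH(A)$. Let $P$ be the matrix of these scalings, let $y$ attain $\mathrm{val}(P)$, and put $x=\sum_jy_jx_j$. For every $i\in[p]$ and $w\in E$,
$$D_w(x)=\sum_jy_jD_w(x_j)\le\sum_jy_j\,(w\cdot\sigma_j)\le(Py)_i\,(w\cdot\sigma_i)\le V\,(w\cdot\sigma_i).$$
Thus $x$ is the required point. □

Linearity of the preference model was needed only to make the bound depend on $p$. Without it we still have the following.

**Theorem 4** *Let $A$ be any set of $n$ alternatives, and let $(M_s)$ be a non-empty family of positive functions on $A$ such that*
$$\frac{M_s(\alpha)}{M_s(\gamma)}\le k\,\frac{M_{s'}(\alpha)}{M_{s'}(\gamma)}\quad\text{for all }s,s'\text{ and all }\alpha,\gamma\in A.$$
*Then there is a probability distribution $y$ on $A$ such that, for all $s$,*
$$\sum_{\alpha\in A}y_\alpha M_s(\alpha)\le L_n(k)\min_{\gamma\in A}M_s(\gamma)<\frac{k-1}{\ln k}\min_{\gamma\in A}M_s(\gamma).$$
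*The constant $L_n(k)$ is optimal.*

**Proof:** The entries $P_{\gamma\alpha}=\sup_sM_s(\alpha)/M_s(\gamma)$ form a $k$-matrix. If $y$ attains its value, then $\sum_\alpha y_\alpha M_s(\alpha)\le\mathrm{val}(P)\,M_s(\gamma)$ for all $s$ and $\gamma$. Proposition 2 gives the bound.

For optimality take $A=[n]$ and $M_i(j)=C_{ij}$ for $i\in[n]$. The hypothesis holds because $1/C_{jl}\le C_{ij}/C_{il}\le C_{lj}$. Each $M_i$ has minimum $1$, and for any $y$ the average over $i$ of $(Cy)_i$ is $L_n(k)$. □

The functions $M_s$ can be the max regret functions of any preference model under any family of normalisations. Taking $M_\sigma=MR_\sigma$ also shows that the factor $\frac{k-1}{\ln k}$ remains valid when the worst scenario $w$ is chosen after the outcome of the lottery is known.

## 7 Exact Prices and Extreme Ranges

### 7.1 The deterministic price of a given range

Define a matrix on $E$ by $G_{vw}=\max_{\sigma\in\mathrm R}\frac{w\cdot\sigma}{v\cdot\sigma}$. Let $\mu(\mathrm R)$ be the largest geometric mean of the entries of $G$ around a directed cycle. Cycles of length two give $\mu(\mathrm R)\ge\sqrt{\kappa(\mathrm R)}$. The upper bound below uses the known connection between cycle means and uniform approximation by separable functions [8, 9].

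**Theorem 5** *For every range, $\rho_{\rm det}(\mathrm R)=\mu(\mathrm R)$. There are positive numbers $N(w)$, for $w\in E$, such that in every problem this guarantee is achieved by minimising $M(\alpha)=\max_{w\in E}D_w(\alpha)/N(w)$.*

**Proof:** Write $\mu=\mu(\mathrm R)$. Let $N(w)$ be the largest product of entries of $G/\mu$ along a walk ending at $w$, where the empty walk is allowed. This is finite, since no cycle has product greater than $1$. We have $N(w)\ge N(v)G_{vw}/\mu$, and hence $\frac{w\cdot\sigma}{N(w)}\le\mu\frac{v\cdot\sigma}{N(v)}$ for all $v,w\in E$ and $\sigma\in\mathrm R$. So for each $\sigma\in\mathrm R$ there exists $b>0$ with
$$bN(w)\le w\cdot\sigma\le\mu bN(w)\quad\text{for all }w\in E.\tag{7}$$
Then $b\,MR_\sigma\le M\le\mu b\,MR_\sigma$ on $A$, and a minimiser of $M$ has $RMR_\sigma\le\mu$.

Conversely, let the cycle $w_1,\ldots,w_n$ attain $\mu$, and let $\sigma_j\in\mathrm R$ attain $G_{w_jw_{j+1}}$, with indices modulo $n$. Then
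$$\mu^n=\prod_j\frac{w_{j+1}\cdot\sigma_j}{w_j\cdot\sigma_j}=\prod_j\frac{w_{j+1}\cdot\sigma_j}{w_{j+1}\cdot\sigma_{j+1}}\le\prod_jF(\sigma_{j+1},\sigma_j).$$
Multiply the $\sigma_j$ by scalars so that the factors in the last product are equal, and hence at least $\mu$. In the problem given by Lemma 1, $RMR_{\sigma_{j+1}}(-\sigma_j)\ge\mu$ for each $j$. For large $B$, each $\beta_v$ also has $RMR_{\sigma_1}(\beta_v)\ge\mu$. □

For an individual range, this rule can be much better than minimax regret under any fixed scaling.

**Example 2** *Let $\Lambda$ express that $w(i)\le qw(j)$ for all $i,j$, where $q>1$, and let $\mathrm R=\Delta$, so that $\kappa(\mathrm R)=q^2$. The choice $N(w)=\max_iw(i)$ satisfies (7) with $q$ in place of $\mu$, and so $\rho_{\rm det}=q$. On the other hand, for any scaling $\tau$,*
$$\kappa(e_i,\tau)=\frac{\tau(i)+qs}{\tau(i)+s/q},\qquad\text{where }s=\sum_{j\ne i}\tau(j).$$
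*Taking $\tau(i)$ to be the smallest component shows that $\tau=\mathbf 1$ is optimal. Thus $\rho_{\rm fix}=q\,\frac{1+(p-1)q}{q+p-1}$, which tends to $q^2$ as $p$ grows. The gap can never be more than quadratic, since $\rho_{\rm fix}\le\kappa(\mathrm R)\le\rho_{\rm det}^2$.*

### 7.2 When the general bounds are attained

Although the three prices can differ considerably, they reach their upper bounds together.

**Theorem 6** *Let $k=\kappa(\mathrm R)>1$. The following are equivalent.*

*(a) $\rho_{\rm fix}(\mathrm R)=k^{1-1/p}$.*

*(b) $\rho_{\rm det}(\mathrm R)=k^{1-1/p}$.*

*(c) $\rho_{\rm lot}(\mathrm R)=L_p(k)$.*

*(d) $\mathrm R$ contains $p$ scalings whose matrix is a cyclic $k$-matrix.*

**Proof:** If (d) fails, then $r(\mathrm R)<pL_p(k)$ by Theorem 1, because the maximum defining $r(\mathrm R)$ is attained. Theorems 2 and 3 then show that (a), (b) and (c) all fail.

Suppose that (d) holds, and put $t=k^{1/p}$. After reordering and multiplying by scalars, we have $F(\sigma_i,\sigma_j)=t^{(j-i)\bmod p}$, with indices read modulo $p$. Take the problem given by Lemma 1 with large $B$. Then $RMR_{\sigma_{j+1}}(-\sigma_j)\ge t^{p-1}$ for each $j$, and $RMR_{\sigma_1}(\beta_v)\ge t^{p-1}$ for each $v$. Hence $t^{p-1}\le\rho_{\rm det}\le\rho_{\rm fix}$, and Theorem 2 gives (a) and (b).

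For (c), let $w_i\in E$ attain $F(\sigma_i,\sigma_{i-1})$. Then
$$t^{p-1}=\frac{w_i\cdot\sigma_{i-1}}{w_i\cdot\sigma_i}=\prod_{s=0}^{p-2}\frac{w_i\cdot\sigma_{i+s+1}}{w_i\cdot\sigma_{i+s}}.$$
Each factor is at most $t$, and so equals $t$. Thus $\frac{w_i\cdot\sigma_j}{w_i\cdot\sigma_i}=t^{(j-i)\bmod p}$ for all $i,j$. In particular the $w_i$ are distinct, since $w_i\cdot\sigma_j$ is minimised only at $j=i$. Consider the affine function
$$\Phi(x)=\frac1p\sum_{i=1}^p\frac{D_{w_i}(x)}{w_i\cdot\sigma_i}.$$
It equals $L_p(k)$ at each $-\sigma_j$, and for large $B$ it is at least $L_p(k)$ at each $\beta_v$. So every $x\in CH(A)$ has $\Phi(x)\ge L_p(k)$, and hence $MR_{\sigma_i}(x)\ge L_p(k)$ for some $i$. Since $MMR_{\sigma_i}\le1$, we obtain $\rho_{\rm lot}\ge L_p(k)$, and Theorem 3 gives (c). □

The following example shows that condition (d) occurs for all $p\ge2$ and $k>1$, which completes the proof of the table in Section 1.

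**Example 3** *Put $t=k^{1/p}$. Generalising Section 2, let $\Lambda=\emptyset$ and $\mathrm R=\{\sigma_1,\ldots,\sigma_p\}$, where $\sigma_j(l)=C_{lj}$. Then $F(\sigma_i,\sigma_j)=\max_lC_{lj}/C_{li}=C_{ij}$, with the maximum attained at $l=i$. So $\kappa(\mathrm R)=k$ and (d) holds. This also shows that the constant in Corollary 1 is attained, when $\Omega$ is a simplex, for every diameter.*

*Alternatively, let $\mathrm R=\Delta$, and let $\Lambda$ consist of the $p$ statements $w(i+1)\le t\,w(i)$, with indices modulo $p$. Chaining them gives $P^\Lambda_{ij}\le C_{ij}$. Row $i$ of $C$ is itself in $\mathcal W_\Lambda$, so $P^\Lambda=C$. Hence no deterministic rule improves on the guarantee of Corollary 2 as a function of $p$ and $k_\Lambda$.*

## 8 Summary and Discussion

We have determined how much relative max regret may have to be accepted when the scaling of the objectives is only known to lie in a range. For a single alternative the worst-case price is $k^{1-1/p}$, and it can be achieved by ordinary minimax regret with a suitable choice of units. With two objectives the disagreement can be split evenly, at a price of $\sqrt k$. With many objectives, a cyclic pattern of disagreement can make every alternative almost as bad as following one analyst. A lottery keeps the price below $\frac{k-1}{\ln k}$ however many objectives there are. For instance, with $k=100$ and $p=10$ the two prices are about $63$ and $17$.

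These guarantees are relative to minimax regret, and do not say that the regret itself is small. Corollary 2 can, however, be used alongside a standard stopping condition: once $k_\Lambda\le(1+\epsilon)^{p/(p-1)}$, no choice of units would reveal an alternative whose max regret is smaller than that of the recommendation by a factor of more than $1+\epsilon$.

For a finite range, with $A$ and $E$ listed explicitly, the lottery of Theorem 3 can be found by linear programming. For an infinite range our proof establishes existence only, and an efficient algorithm would be useful. It would also be interesting to find a formula for $\rho_{\rm lot}(\mathrm R)$ for each individual range, corresponding to Theorem 5.
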